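\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\REF}{\textsf{REF}}
\newcommand{\BANK}{\textsf{BANK}}
\newcommand{\TWO}{\textsf{TWO}}
\newcommand{\E}{\mathbb{E}}

\title{Randomization and Restarts Together Beat One Half\\ in Unweighted Throughput Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider unweighted throughput scheduling on one machine, where jobs with arbitrary processing times and deadlines arrive over time. In the \emph{preemption-restart} model, an aborted job may be run again from its beginning. Hoogeveen, Potts and Woeginger showed in 2000 that the best deterministic competitive ratio in this model is $1/2$.

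We give a randomized algorithm that is $(1/2+\varepsilon)$-competitive against an oblivious adversary, for an absolute constant $\varepsilon>0$. The constant we obtain is extremely small, but no assumption on the jobs is needed. The proof shows that a randomly perturbed greedy algorithm either beats $1/2$ or produces a highly regular schedule. In the second case, a random sample of its jobs can be postponed to make room for others, and most of the sample can be recovered later.

Restarts are necessary for this result. In the \emph{preemption-revoke} model, where an aborted job is lost, no randomized algorithm has a ratio above $1/2$, even if it has any fixed number of machines and the optimum has one. Restarting is therefore strictly more powerful than revoking for randomized algorithms, as He showed it to be for deterministic ones.
\end{abstract}

\section{Introduction}

In unweighted throughput scheduling, jobs arrive over time at a single machine. A job reveals its processing time and deadline when it is released, and the goal is to finish as many jobs as possible on time. A scheduler that has started a long job may regret it when shorter ones arrive, so it matters what happens to an interrupted job. We compare two answers.
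\begin{enumerate}
\item In the preemption-revoke model, an interrupted job is gone.
\item In the preemption-restart model, only the work done on it is gone. The job may be tried again if its deadline allows.
\end{enumerate}
In both models the successful runs form a non-preemptive schedule. The offline optimum is thus the same, and the competitive ratios can be compared directly.

For deterministic algorithms the comparison is complete. The optimal ratio is $1/2$ with restarts~\cite{Hoogeveen00} and $0$ with revoking~\cite{He25}. He~\cite{He25} asked whether randomization helps in the revoke model. The contrast between the models raises two further questions. Can random choices fully replace restarts? And is $1/2$ a limit of online scheduling with restarts, or only of deterministic scheduling? We answer both.

\subsection{Related Work}

Hoogeveen et al.~\cite{Hoogeveen00} obtained the ratio $1/2$ with the shortest-remaining-processing-time rule (SRPT), which always works on the job that can finish first. They also proved that no deterministic algorithm with restarts does better. SRPT is the online form of the offline earliest-finish greedy algorithm~\cite{Spieksma99,BarNoy01}. Offline, Chuzhoy et al.~\cite{Chuzhoy06} improved on the greedy guarantee by rounding a configuration linear program, which needs the whole input.

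Better online ratios are known for restricted inputs. For jobs of equal length, Chrobak et al.~\cite{Chrobak07} gave a deterministic $2/3$-competitive algorithm with restarts and a randomized $3/5$-competitive algorithm without preemption. They also showed that randomized algorithms with restarts cannot exceed $5/6$. For jobs of equal slack, Zhou and Li~\cite{Zhou26} obtained ratios $2/3$ and $3/5$ under further conditions on the lengths. For arbitrary lengths their guarantee is still the $1/2$ of SRPT. To our knowledge, no ratio above $1/2$ was known for general instances, with or without randomization.

In the revoke model, jobs without slack can be scheduled optimally online~\cite{FaigleNawijn95}. He~\cite{He25} showed by a nested construction that slack rules out every positive deterministic ratio. Borodin et al.~\cite{Borodin26} then found the exact deterministic ratio, $1/(k+1)$, for instances with $k$ distinct processing times.

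If interrupted jobs may be resumed, the benchmark becomes the larger preemptive optimum. There no deterministic algorithm has a positive ratio~\cite{Baruah94}, while Kalyanasundaram and Pruhs~\cite{Kalyanasundaram98} achieved a small positive constant with randomization.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, is a randomized algorithm with restarts whose ratio on one machine, against an oblivious adversary, is at least $1/2+\varepsilon$ for an absolute constant $\varepsilon>0$. The result is qualitative: our parameters give only $\varepsilon=10^{-10^{38}}$. Theorem~\ref{thm:revoke} shows that randomized algorithms in the revoke model cannot exceed $1/2$. The optimal ratios therefore compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
 & \textbf{Revoke} & \textbf{Restart}\\
\midrule
Deterministic & $0$ \ \cite{He25} & $1/2$ \ \cite{Hoogeveen00}\\
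Randomized & at most $1/2$ \ (Theorem~\ref{thm:revoke}) & more than $1/2$ \ (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{center}

A step of SRPT can cost the optimum two jobs. It blocks the job that the optimum runs now, and it uses up a job that the optimum runs later. Choosing at random among the first few candidates does not obviously help. The right job may be hidden behind many others, and a job that finishes only slightly too late can do further damage.

We combine two algorithms. The first, $\REF$, is SRPT with rare random deviations. If these gain almost nothing, the instance must be very rigid: the schedule consists of long stretches of jobs of nearly equal length, and the optimum runs most of these jobs at later times when $\REF$ has only much longer jobs, or none, to work on. The second algorithm, $\BANK$, exploits this. It postpones a random sample of the stretches and uses their time for other jobs. It then recovers the postponed jobs in bulk, giving up one long job for many short ones.

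Several ingredients have precedents. Dividing time into blocks by counting greedy completions is used in~\cite{Chuzhoy06}. Exploiting the structure of a tight greedy solution is familiar from random-order matching~\cite{Konrad12,Guruganesh17}. In particular, Guruganesh and Singla~\cite{Guruganesh17} withhold a random sample of the greedy choices. Our auxiliary two-machine schedule is the rule of~\cite{FaigleNawijn95} with restarts added, analyzed by the usual greedy charging argument. Theorem~\ref{thm:revoke} randomizes the nesting of~\cite{He25}.

\section{Preliminaries}

\subsection{Problem Definition}

An instance is a finite set of jobs. Job $J$ has a release time $r(J)\ge0$, a processing time or \emph{length} $p(J)>0$, and a slack $s(J)\ge0$. Its \emph{latest start} is $\chi(J)=r(J)+s(J)$, and its \emph{window} is $[r(J),\chi(J)+p(J))$. It is completed if it starts at a time in $[r(J),\chi(J)]$ and runs for $p(J)$ time units without interruption.

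An online algorithm learns of a job at its release. At any instant, completions come first, then releases, and then the algorithm's decisions. Ties between jobs are broken by a fixed order of arrival.

\subsection{The Revoke and Restart Models}

In both models the algorithm may abort the running job at any time. In the revoke model each job may be started at most once. In the restart model it may be started any number of times, and it counts at most once.

\subsection{Notation and Convention on Competitive Ratios}

The name of an algorithm or schedule also denotes the number of jobs it completes. A randomized algorithm $\ALG$ is \emph{$\alpha$-competitive} if $\E[\ALG]\ge\alpha\cdot\OPT$ on every instance. The adversary is oblivious, meaning that the instance does not depend on the algorithm's random choices.

For the analysis we fix an optimal non-preemptive schedule $\OPT$ and let $n$ be its number of jobs. The \emph{slot} of a job $J$ of $\OPT$ is the interval $[a(J),b(J))$ in which $\OPT$ runs it.

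\subsection{Notation Summary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$r(J),\ p(J),\ \chi(J)$ & Release time, length and latest start of $J$\\
$[a(J),b(J))$ & Slot of $J$ in $\OPT$\\
$n,\ g$ & Numbers of jobs completed by $\OPT$ and by $\REF$\\
$f(J)$ & Earliest time at which $J$ can finish from the current state\\
$k(\sigma)$ & Position of the first option of loss at most one (Section~\ref{sec:states})\\
$\Psi$ & Defect of a run of $\REF$ (Section~\ref{sec:defect})\\
\bottomrule
\end{tabular}
\caption{Recurring symbols.}
\end{table}

\section{A Warm-Up Lower Bound for Revoking}

We begin with the limit on revoking. An oblivious adversary cannot see when a job is started, but it can guess whether the start is early or late.

\begin{theorem}\label{thm:revoke}
Let $k,m\ge1$ be integers and let $0<\eta\le1$. For every randomized algorithm $\ALG$ in the preemption-revoke model on $m$ identical machines, there is an instance of $k$ jobs, each with $s(J)=\eta\, p(J)$, such that one machine can complete all $k$ jobs offline and
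\[
\E[\ALG]\le \frac{k-1}{2}+m .
\]
Hence, for each fixed $m$, no such algorithm has a ratio above $1/2$ against the one-machine optimum.
\end{theorem}

\begin{proof}
We define random jobs $J_i=(r_i,p_i,s_i)$ with $s_i=\eta p_i$, beginning with $r_1=0$ and $p_1=1$. For each $i<k$, a fair coin chooses the window of $J_{i+1}$ to be either
\[
W_i^{\mathrm{left}}=\Bigl[r_i+\frac{s_i}2,\ r_i+\frac{3s_i}4\Bigr)
\qquad\text{or}\qquad
W_i^{\mathrm{right}}=\Bigl[r_i+p_i+\frac{s_i}4,\ r_i+p_i+\frac{s_i}2\Bigr).
\]
This determines $J_{i+1}$, and the windows are nested. See Figure~\ref{fig:revoke}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.9cm]
\draw[very thick,|-|] (0,0)--(14,0) node[midway,above]{window of $J_i$};
\draw[very thick,|-|] (2,0.5)--(3,0.5) node[midway,above=2pt]{$W_i^{\mathrm{left}}$};
\draw[very thick,|-|] (11,0.5)--(12,0.5) node[midway,above=2pt]{$W_i^{\mathrm{right}}$};
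\draw[|-|] (0.6,-0.9)--(10.6,-0.9) node[midway,above]{an early run};
\draw[|-|] (3.4,-1.8)--(13.4,-1.8) node[midway,above]{a late run};
\end{tikzpicture}
\caption{Every run of $J_i$ covers one of the two possible windows of $J_{i+1}$.}
\label{fig:revoke}
\end{figure}

\emph{The offline schedule.} Start $J_i$ at $r_i+s_i$ if the $i$th coin shows left, and at $r_i$ if it shows right or $i=k$. This run avoids the windows of all later jobs, so all $k$ jobs are completed.

\emph{The online algorithm.} Let $A_i$ be the event that $\ALG$ starts $J_i$ before time $r_i+s_i/2$. No later job is released before this time, so $A_i$ is independent of the $i$th coin. For $i<k$, call $J_i$ \emph{caught} if $A_i$ holds and the coin shows left, or if $A_i$ fails and the coin shows right. This has probability $1/2$.

A job is started at most once, so a completed caught job runs throughout the window of $J_k$. Thus at most $m$ jobs are completed among $J_k$ and the caught jobs. The expected number of remaining jobs is $(k-1)/2$. The bound therefore holds on average over the coins, and hence for some fixed outcome.
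\end{proof}

\section{A Ratio Above One Half with Restarts}

\begin{theorem}\label{thm:main}
There are an absolute constant $\varepsilon>0$ and a randomized online algorithm $\ALG$ for unweighted throughput on one machine in the preemption-restart model such that, on every fixed instance,
\[
\E[\ALG]\ge\Bigl(\frac12+\varepsilon\Bigr)\OPT .
\]
\end{theorem}

The proof occupies the rest of this section. We use the following constants, which we have not optimized:
\begin{gather*}
\theta=10^{-2},\qquad M=100,\qquad c=10^{-5},\qquad D=10^{12},\qquad K=D^2,\\
q=\frac1{3KD},\qquad \delta=q^{KD},\qquad \beta=\frac{\delta}{10},\qquad w=\frac{\beta}{30D}.
\end{gather*}
At time $0$, $\ALG$ makes a random choice. With probability $1-w$ it runs the algorithm $\REF$ of Section~\ref{sec:ref}. With probability $w$ it runs the algorithm $\BANK$ of Section~\ref{sec:bank}.

\subsection{States, Steps and Surplus}\label{sec:states}

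A \emph{state} $\sigma=(t,C)$ consists of a time $t$ at which the machine is free and the set $C$ of jobs completed so far. The initial state is $(0,\emptyset)$. An \emph{option} at $\sigma$ is a job $J\notin C$ with $\chi(J)\ge t$, whether or not it has been released. It is \emph{pending} if $r(J)\le t$. We order the options by their earliest finishing times
\[
f(J)=\max\{t,r(J)\}+p(J).
\]
A \emph{step} either \emph{takes} an option $J$ and leads to the state $(f(J),C\cup\{J\})$, or is \emph{terminal}, in which case the machine stays idle forever. The step occupies the interval $[t,f(J))$ or $[t,\infty)$, respectively.

A job $J$ of $\OPT$ is \emph{live} at $(t,C)$ if $J\notin C$ and $a(J)\ge t$. A live job is an option with $f(J)\le b(J)$. No job is live after a terminal step, and a job that stops being live never becomes live again. The \emph{loss} of a step is the number of jobs that stop being live in it. Taking $J$ has loss
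\begin{equation}\label{eq:loss}
\bigl|\{\text{live } J' : a(J')<f(J)\}\bigr|\;+\;\mathbf 1\bigl[J\text{ is live and }a(J)\ge f(J)\bigr].
\end{equation}
The \emph{surplus} of a step is twice the number of jobs it completes, minus its loss. A run that begins at the initial state, completes $g$ jobs and ends with a terminal step has total surplus $2g-n$.

If $\sigma$ has a live job, let $k(\sigma)$ be the position of the first option of loss at most one. The next lemma shows that there is such an option. If $\sigma$ has no live job, put $k(\sigma)=1$.

\begin{lemma}\label{lem:basic}
Suppose that $\sigma$ has a live job, and let $O$ be the live job with the earliest slot.
\begin{itemize}
\item[(i)] An option $J$ with $f(J)\le b(O)$ has loss at most two. The option $O$ has loss at most one.
\item[(ii)] Every option $J$ in a position before $k(\sigma)$ is live, differs from $O$, and satisfies $a(O)<f(J)\le b(O)$. If it is taken, exactly $J$ and $O$ stop being live. In particular, at least $k(\sigma)$ jobs are live at $\sigma$.
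\item[(iii)] The surplus of taking any option $J$ is at least $-Z$, where $Z$ is the number of live jobs $J'$ with $b(J')<f(J)$. All these jobs precede $J$ in the order of options.
\end{itemize}
\end{lemma}

\begin{proof}
If $f(J)\le b(O)$, only $O$ can contribute to the first term of~\eqref{eq:loss}. So the loss is at most two. Equality requires that $J$ is live and $a(O)<f(J)\le a(J)$, and then $J\ne O$. This proves (i). An option before position $k(\sigma)$ precedes $O$ and has loss at least two, which gives (ii). For (iii), at most one slot satisfies $a(J')<f(J)\le b(J')$, so the loss is at most $Z+2$. Finally, $f(J')\le b(J')<f(J)$ for each job counted by $Z$.
\end{proof}

\subsection{The Reference Algorithm}\label{sec:ref}

We use three kinds of step from a state $(t,C)$.

\medskip\noindent\textbf{Greedy step.} Take the first option. If there is none, the step is terminal.

\medskip\noindent\textbf{Lottery step.} Skip each option independently with probability $q$, and take the first option that is not skipped. If there is none, the step is terminal. Every lottery step uses fresh coins.

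\medskip\noindent\textbf{Probe.} If no option is pending, make a greedy step. Otherwise let $S$ be the first pending option, that is, the shortest one, and let $\ell=p(S)$. Call an option \emph{small} if its length is at most $(1-2c)\ell$. If some small option is released before time $t+\ell$, take the first small option. Otherwise take $S$.

\medskip
Restarts make these steps executable online. In a lottery step, toss the coin of an option $J$ at time $\max\{t,r(J)\}$. Start $J$ at that time if it is the first unskipped option seen so far, aborting any running job. The step ends at the first completion. A greedy step is the same without coins. A probe starts $S$, and then switches to each newly released small option that precedes all small options seen so far. A step is terminal exactly when this procedure waits forever.

The algorithm $\REF$ works in \emph{rounds}, choosing the kind of each round independently.
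\begin{itemize}
\item With probability $1-\beta$ it plays a \emph{lottery round}, which consists of $D$ lottery steps.
\item With probability $\beta$ it plays a \emph{probe round}. It picks $i\in\{1,\dots,D\}$ uniformly at random and makes $i-1$ greedy steps followed by one probe.
\end{itemize}
A terminal step ends the run. The round containing it is \emph{unfinished}, and all other rounds are \emph{finished}. Let $g$ be the number of jobs that $\REF$ completes.

\begin{lemma}\label{lem:steps}
At every state, a greedy step has surplus at least $0$, a probe has surplus at least $-2$, and a lottery step has expected surplus at least $-\delta^2$. If $\sigma$ has a live job and $k(\sigma)\le K$, then a lottery step at $\sigma$ has expected surplus at least $q^K$.
\end{lemma}

\begin{proof}
Without live jobs every loss is zero, so assume that there is a live job. The claim on greedy steps follows from Lemma~\ref{lem:basic}(i).

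A probe with a pending option ends before $t+2\ell$. None of the $Z$ jobs in Lemma~\ref{lem:basic}(iii) is small, since either the first small option is taken or no small option is released before the step ends. Their slots are thus longer than $2\ell/3$ and lie in $[t,t+2\ell)$. Hence $Z\le2$.

Consider a lottery step, and write $k=k(\sigma)$. Taking one of the first $k-1$ options has surplus $0$. Taking the $k$th has surplus at least $1$ and probability $q^{k-1}(1-q)$. With probability $q^k$ the first $k$ options are all skipped, and we condition on this event. List the live jobs in slot order, and let $Z'$ be the length of the longest prefix consisting of skipped jobs. The surplus is at least $-Z'$. This follows from Lemma~\ref{lem:basic}(iii) if an option is taken, and it is immediate if the step is terminal. The prefix contains at most $k$ of the first $k$ options, and in expectation at most $q/(1-q)\le1$ other jobs. Altogether the expected surplus is at least
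\[
q^{k-1}(1-q)-q^k(k+1)=q^{k-1}\bigl(1-(k+2)q\bigr).
\]
For $k\le K$ this is at least $q^K$. It is negative only if $k+2>1/q$. Since $(k+2)q^k$ decreases in $k$, it is then at least $-q^{1/q-3}\ge-\delta^2$.
\end{proof}

\subsection{The Structure of Quiet States}

Call a state $\sigma$ \emph{flat} if $k(\sigma')>K$ for every state $\sigma'$ that can be reached from $\sigma$ by at most $D-1$ steps, each of which takes one of the first $K$ options. This includes $\sigma'=\sigma$. Informally, no short sequence of mild deviations from SRPT gains anything.

Let $\sigma$ be flat, and make $D$ greedy steps from it. Denote the states by $\sigma=\sigma_0,\dots,\sigma_D$ and their times by $t_0<\dots<t_D$. Let $G_i$ be the job taken in step $i$, and let $O_i$ be the live job with the earliest slot at $\sigma_{i-1}$. By Lemma~\ref{lem:basic}(ii), exactly $G_i$ and $O_i$ stop being live in step $i$. These $2D$ jobs are therefore distinct, and
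\begin{equation}\label{eq:O}
t_{i-1}\le a(O_i)<t_i\le b(O_i)\qquad(1\le i\le D).
\end{equation}
A flat state is \emph{quiet} if at most $K/2$ jobs of $\OPT$ are released in $(t_0,t_D]$. Otherwise it is \emph{noisy}. These notions depend on the whole instance and are used only in the analysis.

The next lemma says that the greedy steps from a quiet state nearly follow a fixed rhythm.

\begin{lemma}\label{lem:structure}
For every quiet state $\sigma$ there is a number $\lambda=\lambda(\sigma)>0$ with the following properties.
\begin{itemize}
\item[(i)] Each of $\sigma_0,\dots,\sigma_{D-1}$ has a pending option of length $\lambda$. Hence $p(G_i)\le t_i-t_{i-1}\le\lambda$ for all $i$.
\item[(ii)] $b(O_i)\ge t_0+i\lambda$ for $1\le i\le D-1$. Hence $t_D>t_0+(D-1)\lambda$.
\item[(iii)] Every job live at $\sigma$, other than $O_1,\dots,O_{D-1}$, has a slot starting at or after $t_0+(D-1)\lambda$.
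\item[(iv)] At most $4/c$ of the jobs $G_1,\dots,G_D$ have length at most $(1-c)\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be the set of jobs that are released by time $t_0$ and are still live at $\sigma_D$. It contains no $G_i$ and no $O_i$. List it as $P_1,P_2,\dots$ by nondecreasing length, with ties in arrival order. Since $\sigma$ is quiet, at most $2D+K/2<K$ jobs outside $P$ are both live at $\sigma$ and released before $t_D$.

\medskip\noindent\textbf{Step 1 (the jobs of $P$ stay within reach).}
Call a sequence of steps from $\sigma$ \emph{admissible} if each step takes one of the first $K$ options and none takes any of $O_1,\dots,O_D$. We claim that after $i\le D-2$ admissible steps, $O_{i+1}$ is live, and the first $K$ options are live and finish by $b(O_{i+1})$.

The job $O_1$ is live at $\sigma$. Whenever $O_{i+1}$ is live after $i$ admissible steps, the statement on the options follows from flatness and Lemma~\ref{lem:basic}(ii). One more admissible step then ends by $b(O_{i+1})\le a(O_{i+2})$ and leaves $O_{i+2}$ live. This proves the claim by induction.

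Since $b(O_{i+1})\le a(O_D)<t_D$, these $K$ options are all released before $t_D$. At least one of them therefore belongs to $P$. In particular $P\ne\emptyset$, and we set $\lambda=p(P_1)$. The jobs of $P$ not yet taken are pending and appear among the options in their listed order. We conclude:
\begin{quote}
$(*)$ After at most $D-2$ admissible steps, the first $K$ options include the first untaken job of $P$ and every pending option shorter than $\lambda$.
\end{quote}
The job $P_1$ is pending at every $\sigma_i$, which proves (i).

\medskip\noindent\textbf{Step 2 (running only jobs of $P$).}
By $(*)$, taking $P_1,\dots,P_{D-1}$ in turn is admissible. Let $u_i$ be the time after $i$ of these steps. For $1\le i\le D-1$, Step~1 and~\eqref{eq:O} give
\begin{equation}\label{eq:chain}
t_i\le t_0+i\lambda\le u_i\le b(O_i)\le a(O_{i+1})<t_{i+1}\le t_0+(i+1)\lambda .
\end{equation}
This proves (ii). Each of these steps has loss two, one unit of which is the job taken. So at most $D-1$ jobs outside $P$ stop being live. Every job live at $\sigma$ whose slot starts before $u_{D-1}$ is one of them, because slots of jobs in $P$ start at or after $t_D$. By~\eqref{eq:O} and~\eqref{eq:chain}, the slots of $O_1,\dots,O_{D-1}$ start before $u_{D-1}$. There are thus no others, which proves (iii).

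\medskip\noindent\textbf{Step 3 (saving short jobs for the end).}
Let $m=2/c$ and $i=D-1-m$. Suppose that $m$ of the jobs $G_1,\dots,G_i$ have length at most $(1-c)\lambda$. From $\sigma$, take $P_1,\dots,P_i$ and then these $m$ jobs, one after another.

Each of the $m$ jobs is released before $t_i\le u_i$. By~\eqref{eq:chain}, its turn comes before time $t_0+(i+m)\lambda=t_0+(D-1)\lambda$. By (iii) it is then still pending, so by $(*)$ the sequence is admissible. It has $D-1$ steps and ends before
\[
t_0+(i+1)\lambda+m(1-c)\lambda=t_0+(D-2)\lambda\le b(O_{D-2}).
\]
By Lemma~\ref{lem:basic}(ii), each of its steps contains the start of the slot of a job live at $\sigma$. By (iii), only the $D-2$ slots of $O_1,\dots,O_{D-2}$ start this early. This is a contradiction. The number of jobs in (iv) is therefore at most $(m-1)+(D-i)=4/c$.
\end{proof}

The lemma does not say that the slots of the $O_i$ fill the time between $t_0$ and $t_D$. Probes gain surplus when they do not. For a quiet state $\sigma$, let
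\[
x(\sigma)=\bigl|\{\,i\le D: p(O_i)\le(1-3c)\lambda(\sigma)\,\}\bigr| .
\]

\begin{lemma}\label{lem:probe}
A probe round from a quiet state $\sigma$ has expected surplus at least $(x(\sigma)-30/c)/D$.
\end{lemma}

\begin{proof}
The greedy steps have surplus zero, and the probe is made at $\sigma_{i-1}$ for a uniformly random $i$. Call $i$ \emph{clean} if $i\le D-2$ and both $G_i$ and $G_{i+1}$ are longer than $(1-c)\lambda$. By Lemma~\ref{lem:structure}(iv), at most $8/c+2\le10/c$ indices are not clean. Each of them gives surplus at least $-2$. It suffices to show that a clean $i$ gives loss at most two, and loss at most one if it is counted by $x(\sigma)$.

Let $i$ be clean. The first pending option $S$ at $\sigma_{i-1}$ has length $\ell$ with $(1-c)\lambda<t_i-t_{i-1}\le\ell\le\lambda$.

\medskip\noindent\textbf{Case 1 (the probe takes $S$).}
It ends by $t_0+i\lambda\le b(O_i)$, so its loss is at most two by Lemma~\ref{lem:basic}(i).

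\medskip\noindent\textbf{Case 2 (the probe takes a small option $X$).}
Then $X\ne G_i$, since $p(X)\le(1-2c)\lambda$. Moreover,
\[
t_i\le f(X)<t_{i-1}+(2-2c)\lambda<t_{i+1}
\qquad\text{and}\qquad t_i+p(X)<t_{i+1}.
\]
If $\chi(X)\ge t_i$, then $X$ would be an option at $\sigma_i$ finishing before the first option $G_{i+1}$. So $\chi(X)<t_i\le f(X)$, and the second term of~\eqref{eq:loss} vanishes. Next, $t_{i+1}$ is at most both $a(O_{i+2})$ and $t_0+(D-1)\lambda$. By Lemma~\ref{lem:structure}(iii), only $O_i$ and $O_{i+1}$ can contribute to the first term. The loss is at most two.

\medskip
Finally, suppose that $p(O_i)\le(1-3c)\lambda$. Since $(1-3c)\lambda\le(1-2c)\ell$, the job $O_i$ is small. It is released by time $a(O_i)<t_i\le t_{i-1}+\ell$. So Case~2 applies, with $f(X)\le f(O_i)\le b(O_i)$. Now $O_{i+1}$ does not contribute, and the loss is at most one.
\end{proof}

\subsection{Irregular Runs Have Surplus}\label{sec:defect}

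Call a round \emph{plain} if it is a lottery round and none of its steps skips the first option or the first pending option. From any state, the next round is plain with probability at least $1-\beta-2Dq\ge1-1/D$. A plain round from a flat state makes exactly the $D$ greedy steps studied above.

A round is \emph{regular} if it is plain and starts at a quiet state. Let $g'$ be the number of jobs that $\REF$ completes outside regular rounds. Let $x^*$ be the sum of $x(\sigma)$ over the starting states of the regular rounds. The \emph{defect} of the run is
\[
\Psi=g'+x^* .
\]

\begin{lemma}\label{lem:ref}
$\displaystyle 2\,\E[g]-n\ \ge\ \frac{\beta}{D}\Bigl(\E[\Psi]-4\cdot10^{-6}\,n\Bigr).$
\end{lemma}

\begin{proof}
Call a state \emph{rough} if it has a live job and is not flat. Every state is quiet, noisy, rough, or without live jobs. Let $N_{\mathrm q}$, $N_{\mathrm n}$ and $N_{\mathrm r}$ be the expected numbers of rounds that start at states of the first three types. Let $Y$ be the expected number of completions in rounds of the fourth type. Let $\bar x$ be the expected sum of $x(\sigma)$ over the rounds with a quiet starting state $\sigma$.

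A plain round from a flat state has loss $2D$. A plain round from a noisy state spans more than $K/2$ releases of jobs of $\OPT$. Each round is plain with conditional probability at least $1/2$, so
\begin{equation}\label{eq:counts}
N_{\mathrm q}\le n/D,\qquad N_{\mathrm n}\le 4n/K=4n/D^2 .
\end{equation}
We now bound the expected surplus of a round, given its starting state $\sigma$. We use Lemma~\ref{lem:steps} throughout, along with $D\delta^2\le\beta/D$.

\medskip\noindent\textbf{Case 1 ($\sigma$ is quiet).}
By Lemma~\ref{lem:probe}, the expected surplus is at least
\[
\frac\beta D\Bigl(x(\sigma)-\frac{30}{c}\Bigr)-D\delta^2\ \ge\ \frac\beta D\Bigl(x(\sigma)-\frac{30}c-1\Bigr).
\]

\noindent\textbf{Case 2 ($\sigma$ is noisy).}
The expected surplus is at least $-2\beta-D\delta^2\ge-3\beta$.

\medskip\noindent\textbf{Case 3 ($\sigma$ is rough).}
Consider a shortest sequence of steps, each taking one of the first $K$ options, that reaches a state $\sigma'$ with $k(\sigma')\le K$. It has at most $D-1$ steps. The state $\sigma'$ has a live job. This is clear if $\sigma'=\sigma$. Otherwise more than $K$ jobs are live at $\sigma$, and every step of the sequence has loss two, both by Lemma~\ref{lem:basic}(ii).

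A lottery step takes any given one of the first $K$ options with probability at least $q^K$. So a lottery round follows the sequence with probability at least $q^{K(D-1)}$, and its next step then has expected surplus at least $q^K$. The round therefore has expected surplus at least $(1-\beta)(\delta-D\delta^2)-2\beta\ge\beta$.

\medskip\noindent\textbf{Case 4 ($\sigma$ has no live job).}
The surplus is twice the number of completions.

\medskip
The number of rounds is at most one more than the number of jobs, so we may sum these conditional expectations. With~\eqref{eq:counts} we obtain
\[
2\,\E[g]-n\ \ge\ \frac\beta D\Bigl(\bar x+DN_{\mathrm r}+Y-\Bigl(\frac{30}c+13\Bigr)\frac nD\Bigr).
\]
A round has at most $D$ completions, and a round from a quiet state fails to be regular with probability at most $1/D$. Hence
\[
\E[\Psi]\le \bar x+DN_{\mathrm r}+Y+DN_{\mathrm n}+N_{\mathrm q}\le \bar x+DN_{\mathrm r}+Y+5n/D .
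\]
The lemma follows because $(30/c+18)/D\le4\cdot10^{-6}$.
\end{proof}

\subsection{The Banking Algorithm}\label{sec:bank}

It remains to gain on runs with small defect. We first need an online source of jobs that $\REF$ misses. For this we simulate a deterministic algorithm $\TWO$ with restarts on two machines.

A job is \emph{waiting} for $\TWO$ at time $t$ if it is released, is neither running nor completed in $\TWO$, and has latest start at least $t$. The \emph{finishing time} of a machine is the time at which its current job would finish, or $\infty$ if the machine is idle. At each release or completion time $t$, $\TWO$ repeats the following for as long as possible. It picks a shortest waiting job $J$ and a machine with the larger finishing time. If this finishing time exceeds $t+p(J)$, it starts $J$ there, aborting any job on that machine. Each repetition lowers a finishing time, so the loop ends.

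\begin{lemma}\label{lem:two}
$\TWO$ completes at least $2n/3$ jobs.
\end{lemma}

\begin{proof}
Whenever $J$ is waiting at a time $t$, after the decisions at $t$, both finishing times are at most $t+p(J)$. Also, the finishing time of a machine does not increase before its next completion.

Let $J$ be a job of $\OPT$ that $\TWO$ never completes. If $J$ is waiting at time $a(J)$, both finishing times are then at most $b(J)$. Otherwise $J$ is running and due to finish by $b(J)$. It is later aborted, at a moment when its machine has the larger finishing time. In either case both machines complete a job in $(a(J),b(J)]$. These intervals are disjoint for different jobs $J$, so $\TWO\ge2(n-\TWO)$.
\end{proof}

The algorithm $\BANK$ simulates $\REF$ and $\TWO$ on the input. Neither simulation is affected by what $\BANK$ does. From now on, steps and rounds are those of the simulated $\REF$, viewed as intervals of time. At the start of each round, $\BANK$ declares the round \emph{diverted} with probability $\theta$, independently of everything else.

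The \emph{batch} $B$ of a finished round is the set of jobs that $\REF$ completes in it. Let $\mu(B)$ be the largest length in $B$. Batches with smaller $\mu$ have higher \emph{priority}, and ties favor earlier rounds.

The \emph{scale} $L$ of a step is the length of the job that $\REF$ starts at the beginning of the step, or $\infty$ if it starts none. A step of finite scale completes a job. It lasts at most $2L$, and at most $L$ if it is not a probe. A batch $B$ is \emph{eligible} in a step if it comes from an earlier round and $M\mu(B)\le L$.

\medskip\noindent\textbf{The recovery process.}
$\BANK$ simulates the following process in every step, whether or not the current round is diverted. A job is \emph{available} at time $t$ if it belongs to an eligible batch of a diverted round, has not been served, and has latest start at least $t$. From the beginning of the step, the process repeatedly chooses the batch of highest priority that has an available job. It \emph{serves} the available job of that batch with the smallest latest start. The service lasts for the length of the job, unless the end of the step cuts it off. A job that is cut off still counts as served.

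No job becomes available in the middle of a step, so the process stops for the step once none is available. A step is \emph{borrowed} if some job is served in it. This is known when the step begins.

\medskip\noindent\textbf{The real machine.}
\begin{itemize}
\item In a diverted round, $\BANK$ picks one of the machines of $\TWO$ uniformly at random. It copies the runs that this machine begins during the round, and it stops when the round ends.
\item In a borrowed step of any other round, $\BANK$ copies the recovery process.
\item In all remaining steps, $\BANK$ copies $\REF$.
\end{itemize}
If these rules call for a job that $\BANK$ has already completed, it stays idle instead. All starts are feasible, and all decisions are made online.

\subsection{Recovering the Postponed Jobs}

Throughout this subsection we fix the run of $\REF$. Expectations are over the remaining choices of $\BANK$. Let $\rho$ be the number of finished rounds and $\rho^*$ the number of regular rounds. A regular round has loss $2D$, and every finished round completes a job. So
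\begin{equation}\label{eq:rho}
\rho^*\le \frac n{2D},\qquad \rho\le\rho^*+g' .
\end{equation}
In a regular round, every step begins by starting the shortest pending job. Parts (i) and (ii) of Lemma~\ref{lem:structure} thus give the following.
\begin{quote}
$(**)$ In a regular round with parameter $\lambda$, every step has scale at most $\lambda$, and at most one step has duration at most $\lambda/2$.
\end{quote}

Call a job $J$ of a batch $B$ \emph{recoverable} if $p(J)>(1-c)\mu(B)$ and $J$ has a slot that lies inside a single step in which $B$ is eligible. This does not depend on which rounds are diverted. Let $\Lambda$ be the number of recoverable jobs.

\begin{lemma}\label{lem:recoverable}
$g-\Lambda\le402\,\Psi+0.007\,n$.
\end{lemma}

\begin{proof}
We first set some of the $g$ jobs aside. These include the $g'$ jobs completed outside regular rounds. In each regular round, set aside the at most $4/c$ jobs of length at most $(1-c)\lambda$. The other jobs of its batch $B$ are longer than $(1-c)\mu(B)$, since $\mu(B)\le\lambda$. By Lemma~\ref{lem:structure}(iii), their slots start at or after $t_0+(D-1)\lambda\ge t_D-\lambda$. At most two of these slots start before the round ends, and we set those jobs aside too.

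Each remaining job $J$ has a slot after its own round. It stopped being live by being taken in a regular round, so it is not one of the jobs $O_i$ of any regular round. Its slot is thus disjoint from the slots of all those jobs. There are three ways in which $J$ can fail to be recoverable.

\medskip\noindent\textbf{Case 1 (the slot is not inside one step).}
Then its interior contains a completion time of $\REF$. By~\eqref{eq:O}, this completion is not in a regular round. There are at most $g'$ such jobs.

\medskip
In the other cases the slot lies in a step of scale $L<M\mu(B)$. So $L$ is finite and $p(J)>L/(2M)$.

\medskip\noindent\textbf{Case 2 (the step is not in a regular round).}
There are at most $g'$ such steps, each lasting at most $2L$. They contain at most $4Mg'$ such slots in total.

\medskip\noindent\textbf{Case 3 (the step is in a regular round).}
Let $\sigma$ be the starting state of that round, and let $\lambda=\lambda(\sigma)$. The exceptional step in $(**)$ lasts at most its scale, so it contains at most $2M$ such slots. Every other step has scale above $\lambda/2$, so such slots in it are longer than $\lambda/(4M)$. The round lasts at most $D\lambda$. The slots of $O_1,\dots,O_{D-1}$ lie inside it and have total length at least $(D-1-x(\sigma))(1-3c)\lambda$. They leave at most $(3cD+x(\sigma)+1)\lambda$ time uncovered. Hence the round contains at most $4M(3cD+x(\sigma)+1)+2M$ such slots.

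\medskip
Adding these counts gives
\[
g-\Lambda\le(4M+2)g'+4Mx^*+\rho^*\bigl(12McD+4/c+6M+2\bigr).
\]
By~\eqref{eq:rho}, the last term is at most $0.006\,n+10^{-6}n$.
\end{proof}

Postponed jobs compete with each other for recovery time. The next lemma shows that this competition costs little, because only a $\theta$ fraction of the batches is postponed.

\begin{lemma}\label{lem:served}
The number $Q$ of served jobs satisfies
\[
\theta\bigl(\Lambda-(c+3\theta)g-\rho\bigr)\le\E[Q]\le\theta g .
\]
\end{lemma}

\begin{proof}
Only jobs of diverted rounds are served, which gives the upper bound.

Call a recoverable job of a batch $B$ \emph{blocked} if its slot meets a service of a batch of higher priority than $B$. Such a slot is more than half as long as that service. One service therefore blocks at most three jobs, and the expected number of blocked jobs is at most $3\theta g$.

Let $u(B)$ be the number of recoverable jobs of $B$ that are not blocked. Within each step, the batches are served in priority order. So the services of batches of higher priority than $B$ depend only on which of those batches are diverted. In particular, $u(B)$ is independent of whether the round of $B$ is diverted.

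We claim that if this round is diverted, then at least $(1-c)(u(B)-1)$ jobs of $B$ are served. This is clear if all the $u(B)$ jobs are served. Otherwise, let $J^*$ be an unserved one with the largest latest start $\chi^*$. Let $u'$ of the $u(B)$ jobs have latest start at most $\chi^*$. The other $u(B)-u'$ are all served.

The slots of the $u'$ jobs start by time $\chi^*$, so all but at most one of them end by time $\chi^*$. They lie in steps where $B$ is eligible, and in those steps $J^*$ is available up to time $\chi^*$. Since the jobs are not blocked, at least $u'-1$ of their slots are entirely covered by services of jobs of $B$ with latest start at most $\chi^*$. Each slot is longer than $(1-c)\mu(B)$, and each service lasts at most $\mu(B)$. There are thus at least $(1-c)(u'-1)$ such services. Adding the other $u(B)-u'$ jobs proves the claim.

By the claim and independence,
\[
\E[Q]\ge\theta\sum_B\bigl(\E[u(B)]-c|B|-1\bigr)\ge\theta\bigl(\Lambda-3\theta g-cg-\rho\bigr).\qedhere
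\]
\end{proof}

\begin{lemma}\label{lem:bank}
For every fixed run of $\REF$,
\[
\E[\BANK]\ \ge\ g+0.00326\,n-0.00581\,g-10\,\Psi .
\]
\end{lemma}

\begin{proof}
We first bound the number $T$ of borrowed steps. Each is of one of three kinds.
\begin{itemize}
\item The recovery process runs out of available jobs before the step ends. This always happens in the terminal step. The batch served last is then never served again, so there are at most $\rho$ such steps.
\item Services fill the step, and the step lasts at least half its scale $L$. Each service lasts at most $L/M$, so the step contains at least $M/2$ of them. There are at most $2Q/M$ such steps.
\item The step is not terminal and lasts less than half its scale. By $(**)$, there are at most $g'+\rho^*$ such steps.
\end{itemize}
By~\eqref{eq:rho} and Lemma~\ref{lem:served}, it follows that $\E[T]\le 2\theta g/M+2(g'+\rho^*)$.

We now count three disjoint sets of jobs that $\BANK$ completes. If a run counted below is replaced by idle time, then $\BANK$ has completed that job earlier, so the count remains valid.

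\emph{Jobs copied from $\REF$.} $\BANK$ completes the job of every step that is neither borrowed nor in a diverted round. In expectation there are at least $(1-\theta)g-\E[T]$ such jobs.

\emph{Recovered jobs.} A served job is completed unless its service is cut off or lies in a diverted round. At most $T$ services are cut off. The services in a round are determined by the coins of earlier rounds, so in expectation $\theta\,\E[Q]\le\theta^2g$ of them lie in diverted rounds. This leaves at least $\E[Q]-\theta^2g-\E[T]$ jobs.

\emph{Jobs that $\REF$ never completes.} By Lemma~\ref{lem:two}, $\TWO$ completes at least $2n/3-g$ such jobs. At most $2\rho$ of their successful runs cross a boundary between rounds. Each of the others is copied with probability $\theta/2$. This gives at least $\theta(n/3-g/2-\rho)$ jobs.

Adding the three bounds and applying Lemma~\ref{lem:served} and~\eqref{eq:rho}, we get
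\[
\E[\BANK]\ \ge\ g+\theta\Bigl(\frac n3-\Bigl(\frac12+c+4\theta+\frac4M\Bigr)g-(g-\Lambda)\Bigr)-(4+2\theta)(g'+\rho^*).
\]
Here $\frac12+c+4\theta+\frac4M\le0.581$. By Lemma~\ref{lem:recoverable} and~\eqref{eq:rho}, the right side is at least
\[
g+\Bigl(\frac{1/3-0.007}{100}-\frac{2.01}{D}\Bigr)n-0.00581\,g-8.04\,\Psi ,
\]
which implies the lemma.
\end{proof}

\subsection{Combining the Two Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=2\,\E[g]-n$. Average Lemma~\ref{lem:bank} over the run of $\REF$ and substitute $\E[g]=(n+\Delta)/2$. Since $\ALG$ runs $\BANK$ with probability $w$ and $\REF$ otherwise,
\[
\E[\ALG]-\frac n2\ \ge\ \kappa\Delta+w\bigl(0.000355\,n-10\,\E[\Psi]\bigr),
\qquad\text{where }\kappa=\tfrac12-0.002905\,w\in\bigl[\tfrac13,\tfrac12\bigr].
\]
Lemma~\ref{lem:ref} and $\beta/D=30w$ give
\[
\kappa\Delta\ \ge\ 30\kappa w\bigl(\E[\Psi]-4\cdot10^{-6}n\bigr)\ \ge\ 10w\,\E[\Psi]-0.00006\,wn .
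\]
The defect cancels, and $\E[\ALG]\ge(1/2+0.0002\,w)\,n$. The theorem holds with $\varepsilon=0.0002\,w$, which exceeds $10^{-10^{38}}$.
\end{proof}

\section{Conclusions and Discussion}

For unweighted throughput on one machine against an oblivious adversary, randomization and restarts together achieve a ratio above $1/2$. Restarts without randomization do not~\cite{Hoogeveen00}, and by Theorem~\ref{thm:revoke} neither does randomization with revoking. The separation between the two models found in~\cite{He25} thus persists for randomized algorithms.

The main remaining question is quantitative. The optimal randomized ratio with restarts lies between $1/2+\varepsilon$ and the bound $5/6$ of Chrobak et al.~\cite{Chrobak07}. Our $\varepsilon$ is small mostly because of Case~3 in Lemma~\ref{lem:ref}, which waits for the lottery to follow one particular sequence of choices. The gain of $\BANK$ on tight regular runs is far larger, about $3\cdot10^{-4}\,n$. A more efficient way to profit from rough states would improve the final ratio.

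We also do not know whether Theorem~\ref{thm:revoke} is tight. A $1/2$-competitive randomized algorithm in the revoke model would show that randomization alone is worth exactly as much as restarts alone. Finally, both Lemma~\ref{lem:structure} and the recovery process use the fact that a job may start at any time between its release and its latest start. It would be interesting to know whether $1/2$ can still be beaten when each job has an arbitrary set of allowed start times.

\begin{thebibliography}{99}

\bibitem{BarNoy01}
A.~Bar-Noy, S.~Guha, J.~Naor, and B.~Schieber.
Approximating the throughput of multiple machines in real-time scheduling.
\emph{SIAM Journal on Computing}, 31(2):331--352, 2001.

\bibitem{Baruah94}
S.~Baruah, J.~Haritsa, and N.~Sharma.
On-line scheduling to maximize task completions.
In \emph{Proc.\ IEEE Real-Time Systems Symposium}, 1994.

\bibitem{Borodin26}
A.~Borodin, C.~He, and N.~Mottu.
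Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, 2026.

\bibitem{Chrobak07}
M.~Chrobak, W.~Jawor, J.~Sgall, and T.~Tich\'y.
Online scheduling of equal-length jobs: Randomization and restarts help.
\emph{SIAM Journal on Computing}, 36(6):1709--1728, 2007.

\bibitem{Chuzhoy06}
J.~Chuzhoy, R.~Ostrovsky, and Y.~Rabani.
Approximation algorithms for the job interval selection problem and related scheduling problems.
\emph{Mathematics of Operations Research}, 31(4):730--738, 2006.

\bibitem{FaigleNawijn95}
U.~Faigle and W.~M. Nawijn.
Note on scheduling intervals on-line.
\emph{Discrete Applied Mathematics}, 58(1):13--17, 1995.

\bibitem{Guruganesh17}
G.~Guruganesh and S.~Singla.
Online matroid intersection: Beating half for random arrival.
In \emph{Proc.\ IPCO}, 2017.

\bibitem{He25}
C.~He.
Revoke vs.\ restart in unweighted throughput scheduling.
arXiv:2510.15318, 2025.

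\bibitem{Hoogeveen00}
H.~Hoogeveen, C.~N. Potts, and G.~J. Woeginger.
On-line scheduling on a single machine: Maximizing the number of early jobs.
\emph{Operations Research Letters}, 27(5):193--197, 2000.

\bibitem{Kalyanasundaram98}
B.~Kalyanasundaram and K.~Pruhs.
Maximizing job completions online.
In \emph{Proc.\ ESA}, 1998.

\bibitem{Konrad12}
C.~Konrad, F.~Magniez, and C.~Mathieu.
Maximum matching in semi-streaming with few passes.
In \emph{Proc.\ APPROX-RANDOM}, 2012.

\bibitem{Spieksma99}
F.~C.~R. Spieksma.
On the approximability of an interval scheduling problem.
\emph{Journal of Scheduling}, 2(5):215--227, 1999.

\bibitem{Zhou26}
Z.~Zhou and X.~Li.
Online throughput with equal slack: Processing times and weights.
arXiv:2612.23689, 2026.

\end{thebibliography}

\end{document}
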